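# The Worst-Case Age of Information of Per-Device Q-Factor Decomposition for Joint Status Sampling and Updating

Claude

*Autonomous unpublished manuscript*

## Abstract

When many energy-constrained Internet of things (IoT) devices share a channel, optimal sampling and updating requires a state space that is exponential in the number $K$ of devices. Zhou and Saad proposed replacing the joint Q-factor by a sum of per-device Q-factors, and left the approximation analysis open. In this paper, that analysis is carried out for channels that are independent across devices and slots. It concerns the equilibria of the method, at which the per-device Q-factors are exact and the energy multipliers are at rest. If every device is in its cheapest channel state with probability at least $p$ and all age limits exceed $K$, then the worst-case ratio to the optimal age of information (AoI) is shown to be $\Theta(\min\{K,1/p\})$. The lower bound is attained on two-state channels and holds at every equilibrium. Next, the same Q-factors are shown to give a ratio below $3$ if the destination uses only the signs of their differences and serves the requesting device with the largest age gap. No grant rule that keeps the per-device sampling decisions can guarantee a ratio below $2-4/(K+3)$ from all initial states. Finally, sharing the channel is shown to increase the optimal AoI by at most $K-1$ slots per device on average. When sampling is free, this bound improves to $(K-1)/2$, which is sharp.

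## I. Introduction

The age of information (AoI) is the time since the newest packet held by a destination was generated [2]. In an IoT monitoring system, keeping it small takes energy both for generating packets and for sending them. Zhou and Saad [1] modeled these two decisions jointly, for $K$ devices that share a fading channel under individual energy budgets. In their semi-distributed policy, each device computes Q-factors as if it were alone, and the destination minimizes their sum in each slot. The policy is nearly optimal in their two-device simulations. They list its approximation analysis as an open problem.

The related literature falls into two groups. The first gives guarantees for AoI scheduling without a separate, costly sampling decision. Serving the oldest source is optimal in symmetric networks [3]. For observed on/off channels, an age-based policy is within a factor of four of the optimum [4]. Under power constraints, stationary randomized policies achieve a factor of two for AoI and version AoI [5], [6]. A truncated policy is asymptotically optimal when the number of channels grows in proportion to the number of devices [7].

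The second group studies additive decompositions of value functions. Per-user Q-factors are combined with an auction in [8], which inspired the design in [1]. Solutions of separate tasks are merged in [9], and locally optimal Q-factors are shown to be globally suboptimal in examples in [10]. The work in [11] studies when a joint value function is close to an additive one. To our knowledge, neither group determines how much AoI the policy of [1] can lose.

The main contribution of this paper is to determine this loss up to a constant factor, and to identify how much of it can be removed without changing the Q-factors. Our results are as follows, with all ratios stated for age limits larger than $K$.

- For a single device, we call the difference between its two Q-factors its *bid*. We prove that the expected positive part of the bid is at most the *age gap*, which is the AoI at the destination minus the AoI at the device.

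- For multiple devices with independent i.i.d. channels, we prove that every equilibrium of the policy of [1] is within $K(K-1)\min\{1/p,\,4K+2\}$ of the optimal total AoI. We construct instances of matching order, so the worst-case ratio is $\Theta(\min\{K,1/p\})$. These instances have a good channel state with zero updating cost. For $p<24\ln K/K$, they also use device-dependent age limits. We further show that improving some channels can multiply the equilibrium AoI by $\Omega(K/\log K)$.

- We show that serving the positive bidder with the largest age gap reduces the equilibrium loss to $K(K-1)$, and to $K(K-1)/2$ when sampling is free. These bounds hold even against the sum of the single-device optima, and in that form the second is the best possible for any policy. With costly sampling and arbitrary initial states, the best worst-case ratio of a grant rule lies between $(2K+2)/(K+3)$ and $(3K+1)/(K+3)$.

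We analyze the operating points that the learning algorithm of [1] is designed to reach, and we make no claim about its convergence.

Section II treats a single device. Section III derives the guarantees for multiple devices, Section IV presents the worst-case instances, and Section V concludes. The proofs are in the Appendix.

## II. Per-Device Q-Factors for a Single IoT Device

### A. System Model

We use the model of [1], with the same upper limit $\hat A$ for both age counters of a device. Write $[x]=\min\{x,\hat A\}$ and $x^+=\max\{x,0\}$. The AoI state is $(l,r)$ with $1\le l\le r\le\hat A$, where $l$ is the AoI at the device and $r$ is the AoI at the destination. The channel state $h$ takes finitely many values, is i.i.d. over slots, and is observed before the action is chosen.

An action consists of a sampling decision $s\in\{0,1\}$ and an updating decision $u\in\{0,1\}$. It uses energy $C=sC_s+uC_u(h)$, where all costs are nonnegative. The next state is

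$$
l'=\begin{cases}1,&s=1,\\ [l+1],&s=0,\end{cases}
\qquad
r'=\begin{cases}[l+1],&u=1,\\ [r+1],&u=0.\end{cases}
$$

Let $D=r-l$ be the age gap. Since $r'\le r+1-uD$, every sample path satisfies

$$
\sum_{t=1}^T u(t)D(t)\le T+\hat A. \tag{1}
$$

This is the analogue of the age conservation law in [4, Lemma 1].

### B. Optimality Equation

For a multiplier $\lambda\ge0$, the per-device equation of [1] is, after absorbing a constant into $\theta$,

$$
\begin{aligned}
\theta+Q(l,r,h,u)&=\min_{s}\{r+\lambda C+V(l',r')\},\\
V(l,r)&=\mathbb E_h\min_u Q(l,r,h,u).
\end{aligned} \tag{2}
$$

After $\hat A$ slots, the ages depend only on the actions taken. Hence the optimal average cost does not depend on the initial state, and (2) has a solution [12, Sec. 4.2]. We do not assume that $Q$ is unique.

The *bid* of the device is $G=Q(l,r,h,0)-Q(l,r,h,1)$. Put $c=\lambda C_u(h)$ and

$$
\begin{aligned}
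W(l,r)&=\min\{V([l+1],[r+1]),\ \lambda C_s+V(1,[r+1])\},\\
B(l,r)&=W(l,r)-W(l,l).
\end{aligned} \tag{3}
$$

Then $G=B(l,r)-c$, and solving (2) is equivalent to solving

$$
\begin{aligned}
\theta+V(l,r)&=r+\mathbb E_h\min\{W(l,r),\,W(l,l)+c\}\\
&=r+W(l,l)+\mathbb E_h\min\{B(l,r),c\}.
\end{aligned} \tag{4}
$$

### C. Structural Analysis

**Lemma 1.** For every $\lambda\ge0$, every solution of (2) has the following properties.

A) $V$ is nondecreasing in $l$ and $r$, and $\max V-\min V\le2\hat A^3$.

B) $\mathbb E_h[G^+]\le D$ in every AoI state. In particular, if $C_u(h)$ takes its minimum value with probability at least $p$, then $G\le D/p$.

*Proof:* See Appendix A.

The monotonicity is that of [1, Lemma 3]. Property B) is the key to our analysis. It says that $B$ is at most the reservation value, in the sense of Weitzman [13], of searching for a cheap channel at a cost of $D$ per slot. Thus the mean positive bid is bounded independently of the costs and the multiplier. A single bid, however, can be $1/p$ times as large as this bound.

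## III. Performance Guarantees for Multiple IoT Devices

### A. System Model and Problem Formulation

Consider $K$ devices, indexed by $k$, with mutually independent channels. Their channel distributions, costs, age limits $\hat A_k$, and budgets $C_k^{\max}\ge0$ may all differ. At most one device may update in a slot. We assume that each device is in its cheapest channel state with probability at least $p$.

For a causal, possibly randomized policy $\pi$ and a given initial state, let

$$
\bar A(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{k=1}^K\mathbb E[r_k(t)],
\qquad
\bar C_k(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[C_k(t)].
$$

Let $\bar A^*$ be the infimum of $\bar A(\pi)$ subject to $\bar C_k(\pi)\le C_k^{\max}$ for all $k$. We also use the benchmark

$$
\bar A^0=\sum_{k=1}^K\ \sup_{\lambda\ge0}\{\theta_k(\lambda)-\lambda C_k^{\max}\},
$$

where $\theta_k(\lambda)$ is the constant in (2) for device $k$. By [1, Lemma 1], the $k$-th term is the optimal AoI of device $k$ when it has the channel to itself.

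A device last served $i$ slots ago has $r_k\ge\min\{i+1,\hat A_k\}$, and no two devices are served in the same slot. Therefore,

$$
\bar A^*\ge K(K+3)/2\quad\text{if }\hat A_k>K\text{ for all }k. \tag{5}
$$

**Definition 1.** A *decomposed policy* with multipliers $\boldsymbol\lambda$ uses a solution $Q_k$ of (2) with multiplier $\lambda_k$ for each device. In each slot, a *grant rule* chooses $(u_k)$. Device $k$ then takes a sampling action that attains the minimum in (2) for its $u_k$.

Ties may be broken at random or using the past. To cover mixtures of policies, the $Q_k$ may be drawn at the start from finitely many solutions for the same $\boldsymbol\lambda$. A device with $C_s=0$ samples in every slot, which attains the minimum by Lemma 1. We study two grant rules.

- **Highest bid (HB).** A highest bidder is served if its bid is positive, and no device is served if it is negative. Either is allowed if it is zero. This minimizes $\sum_kQ_k$, so it is exactly the policy of [1, Sec. III-B].

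- **Largest gap (LG).** A device requests the channel if its bid is positive, and does not if it is negative. With a zero bid, it decides from the past and its own channel. The requesting device with the largest $D_k$ is served. Ties follow an order fixed before the current channels are seen.

Giving priority by age gap is a known idea; see, e.g., [14]. The LG rule needs two bits per device and slot, namely the request and the sampling decision, from which the destination can track $D_k$.

**Definition 2.** A decomposed policy is an *equilibrium* if its average energies converge and, for all $k$,

$$
\bar C_k\le C_k^{\max},\qquad \lambda_k(C_k^{\max}-\bar C_k)=0.
$$

These are the rest-point conditions of the projected multiplier update in [1, Algorithm 2]. To evaluate an equilibrium, define the loss in slot $t$ by

$$
R(t)=\sum_{k=1}^K\big(G_k(t)^+-u_k(t)G_k(t)\big).
$$

Under HB and LG, this is the sum of the positive bids that are rejected.

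**Lemma 2.** We have $\bar A^0\le\bar A^*$. Moreover, every equilibrium $\pi$ satisfies

$$
\bar A(\pi)\le\bar A^0+\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[R(t)].
$$

*Proof:* See Appendix B.

**Lemma 3.** For every instance and initial state, both HB and LG have an equilibrium.

*Proof:* See Appendix C.

### B. Analysis of the Highest-Bid Rule

By (1), the age gap of the served device averages at most $K$ per slot. It therefore suffices to bound the rejected bids by this gap. The next lemma does so without any assumption on the fading distribution.

**Lemma 4.** Let $X_1,\dots,X_K$ be independent nonnegative random variables with $\mathbb E[X_k]\le D_k$. Let $u_k\in\{0,1\}$ be random with $\sum_ku_k\le1$. Suppose that $u_k=1$ for some maximizer $k$ of $X_k$ whenever the maximum is positive. Then

$$
\mathbb E\sum_k(1-u_k)X_k\le(K-1)(4K+2)\,\mathbb E\sum_ku_kD_k.
$$

*Proof:* See Appendix D.

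**Theorem 1.** Every HB equilibrium $\pi$ satisfies

$$
\bar A(\pi)\le\bar A^0+K(K-1)\min\{1/p,\ 4K+2\}.
$$

If all age limits exceed $K$, then $\bar A(\pi)/\bar A^*\le1+2\min\{1/p,\ 4K+2\}$.

*Proof:* See Appendix E.

The additive bound does not depend on the costs, the budgets, or the age limits. For fixed $K$, the policy of [1] is therefore asymptotically optimal along any sequence of instances with $\bar A^*\to\infty$.

### C. Analysis of the Largest-Gap Rule

Under LG, whether a device is blocked is independent of its current channel. Only its mean positive bid then matters, and the dependence on $p$ disappears.

**Theorem 2.** Every LG equilibrium $\pi$ satisfies:

A) $\bar A(\pi)\le\bar A^0+K(K-1)$.

B) $\bar A(\pi)\le\bar A^0+K(K-1)/2$, if all sampling costs are zero.

If all age limits exceed $K$, the corresponding ratios to $\bar A^*$ are at most $(3K+1)/(K+3)$ and $(2K+2)/(K+3)$.

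*Proof:* See Appendix F.

Since an LG equilibrium exists and is feasible, Theorem 2 also bounds the optimum itself.

**Corollary 1.** For every instance, $0\le\bar A^*-\bar A^0\le K(K-1)$. If all sampling costs are zero, then $\bar A^*-\bar A^0\le K(K-1)/2$.

The last bound is attained. If all costs vanish and all age limits exceed $K$, then $\bar A^0=2K$, and (5) gives equality. Thus, with free sampling, no choice of fading distributions and budgets makes contention more costly than it is for round robin on a perfect channel.

## IV. Worst-Case Instances and Analysis

### A. Case of Fading Channels

An *on/off device with parameter $m$*, for a positive integer $m$, has $C_s=1$, $C^{\max}=1/2$, and $\hat A\ge5$. Its channel is good with probability $1/m$ and bad otherwise. Updating costs zero in the good state and more than $\hat Am^2$ in the bad state. The sampling cost constrains the multiplier enough to determine the good-state bids at every equilibrium.

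**Lemma 5.** At every HB equilibrium, an on/off device with parameter $m$ has $l\le3$ from the second slot on. Its bid is negative in the bad state. In the good state,

$$
mD-m^2\le G\le mD.
$$

*Proof:* See Appendix G.

A device whose channel is rarely good thus bids about $m$ times its age gap. When there are many such devices, one of them has a good channel in almost every slot. A device with a permanently good channel must then become very stale before it can win.

**Theorem 3.** There are absolute constants $\kappa>0$ and $K_0$ with the following property. For every $K\ge K_0$ and $p\in(0,1]$, there are $K$ on/off devices, with parameters at most $1/p$ and age limits in $[K+1,K^2]$, such that

$$
\bar A^*\le2K^2
\qquad\text{and}\qquad
\bar A(\pi)\ge\kappa K^2\min\{K,1/p\}
$$

for every initial state and every HB equilibrium $\pi$. If $p\ge24\ln K/K$, then two types of devices suffice, and they may have any common age limit $\hat A\ge K^2$.

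*Proof:* See Appendix H.

For $p$ of order $1/K$, a single group of fading devices leaves a constant fraction of the slots open. The proof closes these slots with a hierarchy of smaller groups, each of which is served only in the slots left open by the previous one.

Every equilibrium has ratio at least one, which covers $K<K_0$. Theorems 1 and 3 therefore give our main result.

**Corollary 2.** Consider all instances with $K$ devices, cheapest-state probabilities at least $p$, and age limits larger than $K$. The supremum of $\bar A(\pi)/\bar A^*$ over these instances, their initial states, and their HB equilibria is $\Theta(\min\{K,1/p\})$, with absolute implied constants.

For a single device, a stochastically better channel cannot increase the optimal AoI [1, Theorem 2]. The semi-distributed policy does not inherit this property.

**Corollary 3.** For all large $K$, there are $K$ identical devices for which every HB equilibrium has $\bar A\le2K^2$, and for which the following holds. After the channels of some devices are made permanently good, every HB equilibrium has $\bar A=\Omega(K^3/\log K)$.

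*Proof:* See Appendix H.

### B. Case of Static Channels

We next ask how much more could be gained from a different grant rule.

**Theorem 4.** Consider $K\ge2$ devices with a single channel state, $C_u=0$, $C_s=1$, $C^{\max}=1/K$, and $\hat A>2K$. Then $\bar A^*=K(K+3)/2$. For $\lambda_k=K^2/2$, there are solutions $Q_k$ with the following properties.

A) If all devices start at $(1,1)$, every grant rule yields an equilibrium with $\bar A\ge\bar A^*+K(K-1)/2$.

B) For a suitable initial state and tie-breaking order, both HB and LG yield an equilibrium with $\bar A=\bar A^*+K(K-1)$.

*Proof:* See Appendix I.

Property B) shows that Theorem 2A), and Theorem 1 at $p=1$, are exactly tight. Property A) shows that no grant rule has a worst-case ratio below $(2K+2)/(K+3)$. The reason is that grants cannot separate the sampling times of these devices. Unlike Theorem 3, these two examples depend on the initial state.

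## V. Conclusion

We have analyzed the equilibria of per-device Q-factor decomposition over independent i.i.d. channels. For age limits larger than $K$, the policy of [1] has worst-case ratio $\Theta(\min\{K,1/p\})$. Using only the signs of the bids, together with the age gaps, brings the ratio below three. No grant rule can bring it below $2-4/(K+3)$ for all initial states. We have also obtained the sharp cost of channel sharing when sampling is free. It remains open to close the gap between two and three, and to decide whether a ratio of order $K$, rather than $K/\log K$, occurs with a common age limit.

## Appendix

### A. Proof of Lemma 1

We first show, by backward induction on $r$, that for $l\le r<\hat A$,

$$
\begin{aligned}
0&\le W(l,r+1)-W(l,r)\le\hat A-r-1,\\
1&\le V(l,r+1)-V(l,r)\le\hat A-r.
\end{aligned} \tag{6}
$$

For $r=\hat A-1$, the difference of $W$ is zero. By (4), the first line at $r$ implies the second at $r$. By (3), the second line at $r+1$ implies the first at $r$.

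Similarly, backward induction on $l$ gives, for $l<r\le\hat A$,

$$
\begin{aligned}
0&\le W(l+1,r)-W(l,r)\le\hat A(\hat A-l-1),\\
0&\le V(l+1,r)-V(l,r)\le\hat A(\hat A-l).
\end{aligned} \tag{7}
$$

Again, the difference of $W$ is zero for $l=\hat A-1$. The first line and (6) give $0\le W(l+1,l+1)-W(l,l)\le\hat A(\hat A-l)$, by passing through $W(l,l+1)$. The second line then follows from (4), and (3) completes the induction step. Summing these increments proves A). It also follows that $B\ge0$.

To prove B), fix an integer $d\ge0$ and let

$$
M=\max\{W(l,r_2)-W(l,r_1):\ l\le r_1\le r_2\le[r_1+d]\}.
$$

For any such triple, $B(l,r_1)\ge0$ and $0\le B(l,r_2)-B(l,r_1)\le M$. Hence

$$
\min\{B(l,r_2),c\}-\min\{B(l,r_1),c\}\le\min\{M,c\}.
$$

By (4), $V(l,r_2)-V(l,r_1)\le d+\mathbb E_h\min\{M,c\}$.

The triples $(l',[r_1+1],[r_2+1])$ with $l'\in\{1,[l+1]\}$ are of the same kind. Thus (3) gives $M\le d+\mathbb E_h\min\{M,c\}$, that is, $\mathbb E_h(M-c)^+\le d$. Taking $d=r-l$, we have $B(l,r)\le M$, and so $\mathbb E_h[G^+]\le D$.

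Finally, the bid is largest in the cheapest state. Hence $p\max_hG^+\le D$. ∎

### B. Proof of Lemma 2

For each device and any action, (2) gives

$$
r+\lambda C+V(l',r')\ge\theta+Q(l,r,h,u)=\theta+\min_vQ(l,r,h,v)+G^+-uG.
$$

Equality holds if $s$ attains the minimum in (2). Given the past, the expectation of $\min_vQ$ is $V(l,r)$. Summing over slots yields

$$
\frac1T\sum_{t=1}^T\mathbb E[r_k+\lambda_kC_k]\ge\theta_k+\frac1T\sum_{t=1}^T\mathbb E[G_k^+-u_kG_k]+O(1/T), \tag{8}
$$

with equality for a decomposed policy.

We have $G^+-uG\ge0$, and a device that is alone can make this term zero. Hence $\theta_k$ is the optimal single-device average Lagrange cost. In particular, it is the same for all solutions with a given $\lambda_k$.

For a feasible policy, (8) gives $\bar A\ge\sum_k(\theta_k-\lambda_kC_k^{\max})$ for every $\boldsymbol\lambda$. Therefore $\bar A^*\ge\bar A^0$.

At an equilibrium, (8) is an equality and $\lambda_k\bar C_k=\lambda_kC_k^{\max}$. Summing over $k$ and using $\sum_k(\theta_k-\lambda_kC_k^{\max})\le\bar A^0$ proves the second claim. ∎

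### C. Proof of Lemma 3

Choose $\Lambda>0$ whose product with every positive cost exceeds $2\max_k\hat A_k^3$. By Lemma 1A), a device with $\lambda_k=\Lambda$ never pays for sampling, and its bid is negative whenever updating has a positive cost. It therefore uses no energy.

Fix one of the two rules. There are finitely many deterministic stationary policies. For LG, we specify such a policy by its sampling decisions and by requests that depend on each device's own state, with ties broken by index. Each of these policies has convergent average energies. Let $\mathcal E(\boldsymbol\lambda)$ be the convex hull of the energy vectors of those that follow the rule for some solutions with multipliers $\boldsymbol\lambda$. This set is nonempty.

Normalize $V_k(1,1)=0$. By Lemma 1A), the tuples $(\boldsymbol\lambda,V_1,\dots,V_K)$ that solve (4) with $\boldsymbol\lambda\in[0,\Lambda]^K$ form a compact set. For a fixed policy, following the rule amounts to finitely many weak inequalities between continuous functions of this tuple. Each policy therefore qualifies on a closed set of multipliers, and $\mathcal E$ has a closed graph.

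Kakutani's theorem [15] gives a fixed point for any correspondence from a nonempty compact convex Euclidean set to itself that has a closed graph and nonempty convex values. Apply it to

$$
(\boldsymbol\lambda,\boldsymbol e)\mapsto\Big(\arg\max_{\boldsymbol\nu\in[0,\Lambda]^K}\sum_k\nu_k(e_k-C_k^{\max})\Big)\times\mathcal E(\boldsymbol\lambda),
$$

where $\boldsymbol e$ ranges over a box containing all energy vectors.

At a fixed point, $e_k>C_k^{\max}$ would force $\lambda_k=\Lambda$ and hence $e_k=0$, a contradiction. Also, $e_k<C_k^{\max}$ forces $\lambda_k=0$. The mixture that realizes $\boldsymbol e$, drawn once at the start, is an equilibrium. ∎

### D. Proof of Lemma 4

Let $S=\mathbb E\sum_ku_kD_k$, and let $\mu\ge0$ be a median of $\max_kX_k$.

First, we show that $\mu\le4KS$. Suppose $\mu>0$, and put $w_k=\Pr(u_k=1,\ X_k\ge\mu)$. Then $\sum_kw_k\ge1/2$, and Markov's inequality gives $D_k\ge\mu w_k$. By the Cauchy–Schwarz inequality,

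$$
S\ge\sum_kw_kD_k\ge\mu\sum_kw_k^2\ge\frac{\mu}{4K}.
$$

Next, put $y_k=\Pr(X_k>\mu)$. Index $k$ is selected whenever $X_k>\mu$ and all other variables are at most $\mu$. By independence, $\Pr(u_k=1)\ge y_k/2$. Hence $\sum_ky_kD_k\le2S$.

Pairing each unselected index with the selected one gives

$$
\sum_k(1-u_k)X_k\le(K-1)\mu+\sum_{\{j,k\}}\big(\min\{X_j,X_k\}-\mu\big)^+,
$$

where the sum is over unordered pairs. Label each pair so that $D_j\le D_k$. Its term is at most $X_j\mathbf 1\{X_k>\mu\}$, whose mean is at most $D_ky_k$. Each index belongs to $K-1$ pairs. The expected right-hand side is thus at most $(K-1)(4KS+2S)$. ∎

### E. Proof of Theorem 1

Every rejected bid is at most the winning bid. By Lemma 1B),

$$
R(t)\le\frac{K-1}{p}\sum_ku_k(t)D_k(t).
$$

Given the past, the variables $X_k=G_k(t)^+$ are independent, with means at most $D_k(t)$. By Lemma 4, the same bound holds in expectation with $4K+2$ in place of $1/p$.

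By (1), the long-run average of $\sum_ku_kD_k$ is at most $K$. Lemma 2 now gives the additive bound, and (5) gives the ratio. ∎

### F. Proof of Theorem 2

Condition on the past and on the priority order of the current slot. Let $Y_k$ indicate that some device ahead of $k$ requests the channel. A positive bid of device $k$ is rejected only if $Y_k=1$, and $Y_k$ is independent of $h_k$. By Lemma 1B),

$$
\mathbb E[R(t)]\le\mathbb E\sum_kG_k^+Y_k\le\mathbb E\sum_kD_kY_k.
$$

If $Y_k=1$, then some device $j\ne k$ with $D_j\ge D_k$ is served. Writing $M_{jk}=\min\{D_j,D_k\}$, we obtain

$$
\mathbb E[R(t)]\le\mathbb E\sum_{j<k}(u_j+u_k)M_{jk}. \tag{9}
$$

The sum in (9) is at most $(K-1)\sum_ku_kD_k$. Property A) follows from (1) and Lemma 2.

If sampling is free, then $l_k=1$ from the second slot on. Each gap then grows by at most one per slot, and it is at most one after a grant. Consequently,

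$$
M_{jk}(t+1)\le M_{jk}(t)+1-(u_j(t)+u_k(t))M_{jk}(t).
$$

Each pair in (9) therefore has long-run average at most one. Lemma 2 gives B). The ratios follow from (5). ∎

### G. Proof of Lemma 5

Let $q=1/m$. For $l\le\hat A-2$, (3), (6), and (7) give

$$
W(l+1,l+1)\ge W(l,l+1)\ge W(l,l)+1.
$$

In the good state, the minimum in the first line of (4) equals $W(l,l)$. In the bad state, it is nondecreasing in $l$. Hence

$$
V(l+1,r)-V(l,r)\ge q\qquad(l\le\hat A-2,\ l<r). \tag{10}
$$

If $\lambda<q$, then (10) makes sampling strictly better in every state, which violates the budget. Thus $\lambda\ge q$. By Lemma 1B), the good-state bid satisfies $B\le mD$. In the bad state, $c>q\hat Am^2=m\hat A>B$, so the bid is negative.

Equation (4) now reads

$$
\theta+V(l,r)=r+qW(l,l)+(1-q)W(l,r).
$$

Put $\delta(\hat A)=0$ and $\delta(r)=1+(1-q)\delta(r+1)$, so that $\delta(r)=m\big(1-(1-q)^{\hat A-r}\big)$, with $0^0=1$. Backward induction on $r$ gives

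$$
V(l,r+1)-V(l,r)=\delta(r),\qquad W(l,r+1)-W(l,r)=\delta(r+1).
$$

Therefore $B(l,r)=\sum_{i=l+1}^r\delta(i)\ge mD-m^2$.

It remains to bound $l$. After normalization, $V(l,r)=\sum_{i<r}\delta(i)+f(l)$ with $f(1)=0$. The function $f$ is nondecreasing, and $f(4)>f(3)$ by (10). The device samples if $f([l+1])>\lambda$, and does not if $f([l+1])<\lambda$. At the states $(1,1)$ and $(2,2)$, (4) becomes

$$
\min\{f(l+1),\lambda\}=\theta+f(l)-l-\delta(l),\qquad l=1,2. \tag{11}
$$

Suppose that $f(3)<\lambda$ for one solution. Since $\theta$ is unique, (11) forces the same values of $f(2)$ and $f(3)$ for all solutions. The device then never samples at $l\le2$, and it never pays for an update. Its average energy is at most $1/3$. This contradicts Definition 2, because $\lambda>0$.

Hence $f(4)>f(3)\ge\lambda$ for every solution. The device samples whenever $l\ge3$, so $l\le3$ from the second slot on. ∎

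### H. Proofs of Theorem 3 and Corollary 3

Throughout, $K$ is larger than a sufficiently large absolute constant.

*1) The instance.* Let $n$ be the largest power of two with $3n\le K$. Let $m$ be the largest power of two with $m\le\min\{1/p,n/64\}$. Then $n>K/6$ and $m\ge\min\{K,1/p\}/768$. Put $Z=nm/4$ and, for $j\ge0$,

$$
n_j=\frac n{2^j},\qquad m_j=\frac m{16^j},\qquad L_j=\frac{n_j}{m_j}\ge64\cdot8^j,\qquad T_j=\frac{(16^j+8^j)\,n}4.
$$

Note that $m_jT_j=(1+2^{-j})Z$.

Let $J$ be the least $j\ge0$ with $L_j\ge4\ln n$. If $J\ge1$, then $L_J<32\ln n$, and so $8^J<\ln n$. In all cases,

$$
J\le\ln n,\qquad n_J\ge n/\ln n,\qquad T_J\le n^2.
$$

If $J\ge1$, we also have $m_J=n_J/L_J\ge n/(32\ln^2n)\ge1$. Thus $n_j$, $m_j$, and $T_j$ are positive integers for $j\le J$.

For $0\le j\le J$, *tier $j$* consists of $n_j$ on/off devices with parameter $m_j$. The remaining devices, of which there are at least $K-2n\ge n$, have parameter one. We call them *steady*.

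Tier $j\ge1$ has age limit $T_j\ge6n>K$. Tier 0 and the steady devices have age limit $K^2$, and the proof is unchanged if this limit is increased. If $p\ge24\ln K/K$, then $L_0\ge np\ge4\ln n$. In that case $J=0$, and there are only two types of devices.

*2) The optimum.* A device that is alone can sample every second slot and update in every good slot. This meets its budget and gives average AoI at most $m+2$. Lemma 2, applied to each device alone, gives $\bar A^0\le K(m+2)$. By Corollary 1, $\bar A^*\le2K^2$.

*3) Priorities between tiers.* Fix an HB equilibrium and consider large $t$. A tier-$j$ device is *ready* in slot $t$ if it was not served in the preceding $T_j$ slots. It then has $r\ge T_j$. By Lemma 5, its good-state bid is at least

$$
m_j(T_j-3)-m_j^2\ \ge\ (1+2^{-j})Z-4m_j^2\ >\ (1+2^{-j-1})Z, \tag{12}
$$

because $4m_j^2\le256^{-j}Z/4$.

Call a slot *$j$-open* if no ready tier-$j$ device has a good channel. A tier-$(j+1)$ device never bids more than $m_{j+1}T_{j+1}=(1+2^{-j-1})Z$. A steady device never bids more than its gap. Hence (12) has two consequences:

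- For $j<J$, tier $j+1$ is served only in $j$-open slots.
- A steady device with $D\le Z$ is served only in $J$-open slots.

*4) Open slots are rare.* Let $F_j(t)$ be the event that more than $n_j/2$ devices of tier $j$ are not ready in slot $t$. Put $\eta_j=\limsup_t\Pr(F_j(t))$. Since $T_0=n_0/2$ and at most one device is served per slot, $\eta_0=0$.

The event $F_j(t)$ is determined by the past. If it does not occur, the conditional probability that slot $t$ is $j$-open is at most

$$
(1-1/m_j)^{n_j/2}\le e^{-L_j/2}=:\gamma_j.
$$

For $j<J$, consider the $T_{j+1}$ slots preceding $t$. Let $N$ count those slots $\tau$ that are $j$-open and for which $F_j(\tau)$ does not occur. Successive conditioning gives $\mathbb E[2^N]\le(1+\gamma_j)^{T_{j+1}}$. Moreover,

$$
\gamma_jT_{j+1}/n_{j+1}\le16\cdot32^j\,e^{-32\cdot8^j}\le1/100.
$$

Markov's inequality then yields $\Pr(N>n_{j+1}/2)\le e^{-n_{j+1}/4}$.

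If $F_{j+1}(t)$ occurs, then more than $n_{j+1}/2$ of these slots were $j$-open. In that case, either $N>n_{j+1}/2$, or $F_j(\tau)$ occurred in one of them. Thus

$$
\eta_{j+1}\le n^2\eta_j+e^{-n_J/4},
$$

and hence $\eta_J\le Jn^{2J}e^{-n/(4\ln n)}\le n^{-2}$. Since also $\gamma_J\le n^{-2}$, the long-run expected fraction of $J$-open slots is at most $2/n^2\le1/Z$.

*5) The AoI of the steady devices.* Fix a steady device. By (1), its grants with $D>Z$ have long-run rate at most $1/Z$. Its other grants occur in $J$-open slots. Its expected total grant rate is therefore at most $2/Z$.

Consequently, in the long run, an expected fraction of at most one half of the slots follow one of its grants within $Z/4$ slots. In all other slots, $r\ge Z/4$. Summing over the steady devices gives

$$
\bar A(\pi)\ge\frac{nZ}8=\frac{n^2m}{32}\ge\frac{K^2m}{1152}.
$$

This proves Theorem 3.

*6) Proof of Corollary 3.* Take $p=24\ln K/K$, so that $J=0$, and let all $K$ devices be of the tier-0 type. By Lemma 5, a rejected positive bid requires a good channel. It is also at most the largest of the other bids. Using independence and Lemma 5,

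$$
\mathbb E[R(t)]\le\sum_k\frac1m\,\mathbb E\max_{j\ne k}G_j^+\le\frac Km\,\mathbb E\max_jG_j^+\le K\,\mathbb E\sum_ku_kD_k.
$$

By (1) and Lemma 2, every HB equilibrium has $\bar A\le K(m+2)+K^2\le2K^2$. Making $K-n$ of the channels permanently good produces the instance of Theorem 3, for which $\bar A\ge\kappa K^3/(24\ln K)$. ∎

### I. Proof of Theorem 4

Round robin, with each sample taken one slot before its transmission, meets the budgets and has total AoI $K(K+3)/2$. By (5), it is optimal.

Let $\lambda=K^2/2$, $\theta=K+3/2$, and $V(l,r)=r+f(l)$, where

$$
f(l)=\begin{cases}(l-1)(2K+1-l)/2,&l\le K,\\ \lambda+[l+1]-\theta,&l\ge K.\end{cases}
$$

The two expressions agree at $l=K$. The function $f$ is nondecreasing, with $f(K)=\lambda-1/2$ and $f(K+1)=\lambda+1/2$. For $l<K$, it satisfies $f(l+1)-f(l)=\theta-l-1$. Hence, for all $l$,

$$
\theta+f(l)=[l+1]+\min\{f([l+1]),\lambda\},
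$$

which is (4).

With this solution, a device samples exactly when $l\ge K$, whatever the grants are. Its average energy is $1/K$, so every grant rule yields an equilibrium. Its bid is $[r+1]-[l+1]$.

For A), all devices have the same value of $l$, which cycles through $1,\dots,K$. Consider any slot after the first cycle. At most $l-1$ devices have delivered their current packet, and these have $r=l$. All others have $r\ge l+K$. Therefore,

$$
\sum_kr_k\ge Kl+K(K-l+1)=K(K+1)=\bar A^*+K(K-1)/2.
$$

For B), start device $k$ at $(k,k+K)$. All gaps and all bids equal $K$. Break the tie in favor of the device with $l=K$. This device updates, samples, and moves to $(1,K+1)$, while every other device advances both ages by one. The set of states is thus the same in every slot, and

$$
\sum_kr_k=K(3K+1)/2=\bar A^*+K(K-1).\qquad\blacksquare
$$
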